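# What the Exact Lyapunov-Krasovskii Functional Reveals about Its Legendre Tau Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scholl, Hagenmeyer, and Gröll compute a quadratic lower bound on complete-type and related Lyapunov-Krasovskii functionals from the Lyapunov equation of a Legendre tau approximation. For exponentially stable linear systems with one delay, they prove that the computed coefficient converges to the best possible one, provided that certain minimizers remain bounded. This article gives a short proof that needs no approximation theory for semigroups or Riccati equations. The exact functional is differentiated along the approximating ordinary differential equation, and one integration by parts shows that it almost solves the finite-dimensional Lyapunov equation. Stability preservation, convergence towards the functional, and tightness of the bound all follow from this calculation. Under the usual requirement that the weight on the delayed state is positive definite, the boundedness assumption is not needed.

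**Index Terms.** Delay systems, Lyapunov-Krasovskii functional, Lyapunov equation, Legendre tau method, quadratic lower bound.

## I. Introduction

Consider the retarded functional differential equation (RFDE)
$$\dot x(t)=A_0x(t)+A_1x(t-h),\tag{1}$$
with $A_0,A_1\in\mathbb R^{n\times n}$, $h>0$, and state $x_t(\theta)=x(t+\theta)$, $\theta\in[-h,0]$. Once (1) is replaced by an ordinary differential equation (ODE), a Lyapunov function for the ODE can serve as an approximation of a Lyapunov-Krasovskii (LK) functional for (1). What is gained if the roles are exchanged, and the exact functional is used as a Lyapunov function for the ODE?

### A. Motivation: The Best Quadratic Lower Bound

Let (1) be exponentially stable, and let $V$ be an LK functional with a prescribed derivative [2], [3]. Estimates of domains of attraction [4] require a bound
$$k_1|x(t)|^2\le V(x_t),\tag{2}$$
and they improve as $k_1$ grows. Scholl, Hagenmeyer, and Gröll [1] solve a matrix Lyapunov equation for the Legendre tau ODE of order $N$ and obtain a coefficient $k_1^{[N]}$ from a Schur complement. Their tightness theorem [1, Thm. 6.3] states that $k_1^{[N]}$ converges to the largest coefficient admissible in (2). It assumes that the associated minimizers are bounded in $L_2$, which is checked numerically in examples.

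The proof in [1] splits $V$ into three parts. For two of them, explicit solutions of matrix Lyapunov equations are verified. The third requires convergence in operator norm, which is taken from Gibson's theory of Riccati approximations [8, Thm. 6.9]. That step draws on the convergence of the approximating semigroups [5], the convergence of their adjoints [7, Thm. 2.2], and their exponential stability uniformly in $N$ [7, Thm. 5.3].

### B. Objectives and Related Results

The objective is to replace this chain of results by one elementary estimate, Lemma 3.1. Apart from the definition of $V$, the proof of tightness uses only basic properties of Legendre polynomials and of finite-dimensional Lyapunov equations. For exponentially stable (1), we obtain the following.

- For large $N$, the ODE is asymptotically stable, and its Lyapunov equation solution differs from $V$ by $O(N^{-1/2})$ on the unit ball of the discrete state space (Thm. 4.1).
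- For positive semidefinite weights, $k_1^{[N]}$ converges to the best coefficient if the weight on $x(t-h)$ is positive definite or if the minimizers are bounded (Thm. 4.2). The first alternative always holds in the setting of [1].

The closest idea is due to Bajodek, Seuret, and Gouaisbaut [9]. They prove that Bessel-Legendre matrix inequalities become feasible for stable systems by approximating the kernels of $V$ with polynomials and absorbing the errors in the prescribed derivative. The same absorption principle is used below. Here, however, the kernels are kept and the dynamics are changed, so that no estimate for a Legendre series of the kernels is required. Restricting $V$ to Legendre truncations of its argument is the basis of the stability test in [10].

We also use that a Legendre tau coordinate vector can be read as a function in two ways, which is known from [6], [1], [14]. A different line of work relates the method to Padé approximation [11], [13] and proves stability preservation and convergence of the $H_2$ norm via the underlying rational approximation [12]. No frequency-domain estimate is needed here.

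*Structure.* Sec. II recalls the functional and its approximation. Sec. III contains the key estimate, Sec. IV derives the convergence results, and Sec. V concludes.

*Notation.* The Euclidean norm and its induced matrix norm are $|\cdot|$. The spaces $C$ and $L_2$ consist of $\mathbb R^n$-valued functions on $[-h,0]$, and integrals without limits extend over this interval. We use $M_2=L_2\times\mathbb R^n$ with $\|(\phi,r)\|^2=\|\phi\|_{L_2}^2+|r|^2$. For $\phi\in C$, let $\bar\phi=(\phi,\phi(0))$. These pairs are dense in $M_2$. A quadratic form $F$ has the norm $\|F\|=\sup_{\|\psi\|\le1}|F(\psi)|$. The $k$-th Legendre polynomial, shifted to $[-h,0]$, is $p_k$. It is orthogonal to all polynomials of lower degree, and
$$p_k(0)=1,\qquad \int p_k^2\,\mathrm d\theta=\frac h{2k+1}.$$

## II. The Functional and the Numerical Approach

### A. The LK Functional

Let $Q_0,Q_1,Q_2\in\mathbb R^{n\times n}$ be symmetric weights. In [1], $Q_0,Q_1\succ0$ and $Q_2\succeq0$. We state sign conditions where they are needed.

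Throughout, the *Lyapunov condition* is assumed: there is no $s\in\mathbb C$ such that both $s$ and $-s$ are characteristic roots of (1). It holds whenever (1) is exponentially stable. The functional is then defined as follows [2, Ch. 2, in particular Thm. 2.11]. The delay Lyapunov matrix $\Psi:[-h,h]\to\mathbb R^{n\times n}$ associated with $Q_0+Q_1+hQ_2$ is continuous, is continuously differentiable on $[-h,0]$ and on $[0,h]$, and satisfies $\Psi(-s)=\Psi(s)^\top$. The functional
$$\begin{aligned}V(\phi,r)={}&r^\top\Psi(0)r+2\int\phi(\xi)^\top A_1^\top\Psi(h+\xi)\,r\,\mathrm d\xi\\&+\iint\phi(\xi)^\top A_1^\top\Psi(\xi-\eta)A_1\phi(\eta)\,\mathrm d\eta\,\mathrm d\xi\\&+\int\phi(\xi)^\top\big(Q_1+(h+\xi)Q_2\big)\phi(\xi)\,\mathrm d\xi\end{aligned}\tag{3}$$
has, along every solution of (1) with $x_0\in C$, the derivative
$$\begin{aligned}\tfrac{\mathrm d}{\mathrm dt}V(\bar x_t)&=-w(x_t),\qquad t\ge0,\\ w(\phi)&:=\phi(0)^\top Q_0\phi(0)+\phi(-h)^\top Q_1\phi(-h)+\int\phi^\top Q_2\phi\,\mathrm d\theta.\end{aligned}\tag{4}$$
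In (2), $V(x_t)$ stands for $V(\bar x_t)$. Formula (3) defines a bounded quadratic form on all of $M_2$. We denote its symmetric bilinear form by $B$.

If the initial function is a polynomial $u$, the solution is continuous and piecewise continuously differentiable. Hence, $t\mapsto\bar x_t\in M_2$ has at $t=0$ the right derivative
$$\mathscr Au:=\big(u',\;A_0u(0)+A_1u(-h)\big),$$
and (4) becomes
$$2B(\bar u,\mathscr Au)=-w(u).\tag{5}$$

The following positivity properties are standard, cf. [2] and [9, Lem. 4].

**Lemma 2.1.** *Let (1) be exponentially stable and $Q_0,Q_1,Q_2\succeq0$. Then, for all $\psi\in M_2$,*
$$V(\psi)\ge\mu\|\psi\|^2,\qquad\mu:=\frac{\lambda_{\min}(Q_1)}{1+2|A_0|+2|A_1|}\ge0 .$$

*Proof.* By density, it suffices to consider $\psi=\bar\phi$ with $\phi\in C$. Let $x$ be the solution with $x_0=\phi$, and let $J=\int_{-h}^\infty|x|^2\,\mathrm dt$. Integrating (4) gives $V(\bar\phi)\ge\lambda_{\min}(Q_1)J$. Moreover, $\|\phi\|_{L_2}^2\le J$ and $|\phi(0)|^2=-2\int_0^\infty x^\top\dot x\,\mathrm dt\le2(|A_0|+|A_1|)J$. ∎

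### B. The Legendre Tau ODE and Its Lyapunov Equation

For $N\ge1$, the discrete state space is
$$X_N=\{(v,\hat x)\in M_2:\ v\text{ is a polynomial of degree at most }N-1\}.$$
Arguments of $V$ are discretized by the orthogonal projector $\pi_N:M_2\to X_N$, which truncates the Legendre series of the first component and keeps the second. Since polynomials are dense in $L_2$, we have $\pi_N\psi\to\psi$ for all $\psi\in M_2$.

To $\psi=(v,\hat x)\in X_N$ we always assign
$$\tau=\hat x-v(0),\qquad e=\tau p_N,\qquad u=v+e.\tag{6}$$
Thus, $u(0)=\hat x$ and $\psi=\bar u-(e,0)$. The Legendre tau approximation [5] of (1) is the linear ODE
$$\dot\psi=\mathscr Au\qquad\text{on }X_N.\tag{7}$$
From now on, *a dot on a quadratic form denotes its derivative along (7)*. The discretization of $w$ chosen in [1] is
$$w_N(\psi)=u(0)^\top Q_0u(0)+u(-h)^\top Q_1u(-h)+\int v^\top Q_2v\,\mathrm d\theta+h\,\tau^\top Q_2\tau,\tag{8}$$
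and $V$ is approximated by a quadratic form $V_N$ on $X_N$ that solves
$$\dot V_N=-w_N.\tag{9}$$
In coordinates, (9) is the matrix Lyapunov equation of [1], see Appendix A. If (7) is asymptotically stable, its unique solution is $V_N(\psi(0))=\int_0^\infty w_N(\psi(t))\,\mathrm dt$, which is nonnegative for positive semidefinite weights.

### C. The Quadratic Lower Bound

For nonnegative $V$ and $V_N$, the best coefficient in (2) and its discrete counterpart are
$$k_1^{\rm opt}=\inf_{\phi\in C,\ |\phi(0)|=1}V(\bar\phi),\qquad k_1^{[N]}=\min_{(v,\hat x)\in X_N,\ |\hat x|=1}V_N(v,\hat x).\tag{10}$$
The latter is the number computed in [1, Thm. 3.1]. To see this, let $\left[\begin{smallmatrix}Z&Y\\Y^\top&X\end{smallmatrix}\right]\succeq0$ represent $V_N$ in any linear coordinates $(z,\hat x)$, and let $Z^+$ be the Moore-Penrose inverse. Semidefiniteness gives $\ker Z\subseteq\ker Y^\top$, that is, $ZZ^+Y=Y$. Therefore,
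$$V_N=(z+Z^+Y\hat x)^\top Z(z+Z^+Y\hat x)+\hat x^\top(X-Y^\top Z^+Y)\hat x.$$
The minimum in (10) is thus attained, and $k_1^{[N]}=\lambda_{\min}(X-Y^\top Z^+Y)$.

## III. The Exact Functional along the ODE

Since $X_N\subset M_2$, we can insert $V$ itself into (9). The defect is measured by
$$d(\psi):=|\hat x|^2+|u(-h)|^2+\|v\|_{L_2}^2+h|\tau|^2,$$
which is (8) for $Q_0=Q_1=Q_2=I_n$. From $v\perp e$ and $\|e\|_{L_2}^2=\frac h{2N+1}|\tau|^2$, we get
$$\|\psi\|^2\le\|\bar u\|^2\le d(\psi),\qquad\|e\|_{L_2}^2\le\frac{d(\psi)}{2N+1}.\tag{11}$$

**Lemma 3.1.** *For any symmetric weights, there is a constant $c_V$ such that, for all $N\ge1$ and $\psi\in X_N$,*
$$|\dot V(\psi)+w_N(\psi)|\le\frac{c_V}{\sqrt{2N+1}}\,d(\psi).$$

*Proof.* By $\psi=\bar u-(e,0)$ and (5),
$$\dot V(\psi)=2B(\psi,\mathscr Au)=-w(u)-2B\big((e,0),\mathscr Au\big).$$
From (3), we read off
$$B\big((e,0),\mathscr Au\big)=\int e^\top\big(Q_1+(h+\xi)Q_2\big)u'\,\mathrm d\xi+\int e^\top A_1^\top g\,\mathrm d\xi,$$
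where
$$g(\xi)=\Psi(h+\xi)\big(A_0u(0)+A_1u(-h)\big)+\int\Psi(\xi-\eta)A_1u'(\eta)\,\mathrm d\eta .$$

The polynomials $(Q_1+(h+\xi)Q_2)u'$ and $NQ_2e$ have degree at most $N$ and the same coefficient of $\xi^N$. Since $e$ is orthogonal to all lower degrees, the first integral equals $N\int e^\top Q_2e\,\mathrm d\xi$. On the other hand, $v\perp Q_2e$ and $h\,\tau^\top Q_2\tau=(2N+1)\int e^\top Q_2e\,\mathrm d\xi$ show that
$$w_N(\psi)=w(u)+2N\int e^\top Q_2e\,\mathrm d\xi .$$
Consequently,
$$\dot V(\psi)+w_N(\psi)=-2\int e^\top A_1^\top g\,\mathrm d\xi.\tag{12}$$

We now integrate by parts in $g$. The terms with $u(-h)$ cancel, leaving
$$g(\xi)=\big(\Psi(h+\xi)A_0+\Psi(\xi)A_1\big)u(0)+\int\Psi'(\xi-\eta)A_1u(\eta)\,\mathrm d\eta .$$
As $\Psi$ and $\Psi'$ are bounded, $2\|A_1^\top g\|_{L_2}\le c_V\|\bar u\|$ with $c_V$ independent of $N$ and $u$. Hence, (12) is at most $c_V\|e\|_{L_2}\|\bar u\|$ in modulus, and (11) gives the claim. ∎

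## IV. Convergence

### A. Stability of the ODE and Convergence Towards the Functional

Let $W$ denote the functional (3) for $Q_0=Q_1=Q_2=I_n$, and let $c_W$ be its constant from Lemma 3.1. For these weights, $w_N=d$. Choose $N_0\ge1$ with $\sqrt{2N_0+1}\ge2c_W$. Then Lemma 3.1 yields
$$\dot W\le-\tfrac12\,d\qquad\text{on }X_N,\quad N\ge N_0.\tag{13}$$
One and the same functional thus decreases along all these ODEs.

**Theorem 4.1.** *Let (1) be exponentially stable and $N\ge N_0$. Then (7) is asymptotically stable and, for any symmetric weights,*
$$|V_N(\psi)-V(\psi)|\le\varepsilon_N\|\psi\|^2\quad\forall\psi\in X_N,\qquad\varepsilon_N:=\frac{2c_V\|W\|}{\sqrt{2N+1}}.\tag{14}$$
*In particular, $V_N(\pi_N\psi)\to V(\psi)$ as $N\to\infty$ for every $\psi\in M_2$.*

*Proof.* By Lemma 2.1, $W\ge0$. Integrating (13) along any solution of (7) therefore gives
$$\int_0^\infty d(\psi(t))\,\mathrm dt\le2W(\psi(0)).\tag{15}$$
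By (11), all solutions of the linear ODE (7) are square integrable, so (7) is asymptotically stable. Hence, $V_N$ exists, and
$$V_N(\psi(0))-V(\psi(0))=\int_0^\infty(w_N+\dot V)(\psi(t))\,\mathrm dt .$$
Lemma 3.1 and (15) now give (14). The last claim follows from (14), $\pi_N\psi\to\psi$, and the continuity of $V$. ∎

### B. Tightness of the Quadratic Lower Bound

**Theorem 4.2.** *Let (1) be exponentially stable and $Q_0,Q_1,Q_2\succeq0$. Assume one of the following.*

*(a) $Q_1\succ0$.*

*(b) There is a $\beta>0$ such that, for all large $N$, some minimizer $(v_N,\hat x_N)$ in (10) satisfies $\|v_N\|_{L_2}\le\beta$.*

*Then $k_1^{[N]}\to k_1^{\rm opt}$ as $N\to\infty$.*

*Proof.* For the upper estimate, we argue as in [1, Thm. 6.2]. For any $\phi\in C$ with $|\phi(0)|=1$, Thm. 4.1 gives $k_1^{[N]}\le V_N(\pi_N\bar\phi)\to V(\bar\phi)$. Thus, $\limsup k_1^{[N]}\le k_1^{\rm opt}$.

For the lower estimate, note that $V(\phi,r)\ge k_1^{\rm opt}|r|^2$ extends from the pairs $\bar\phi$ to all of $M_2$ by density. Let $\psi_N=(v_N,\hat x_N)$ be a minimizer in (10), so that $V(\psi_N)\ge k_1^{\rm opt}$. In case (a), Lemma 2.1 holds with $\mu>0$. As soon as $\varepsilon_N\le\mu$, (14) gives
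$$k_1^{[N]}=V_N(\psi_N)\ge\Big(1-\frac{\varepsilon_N}\mu\Big)V(\psi_N)\ge\Big(1-\frac{\varepsilon_N}\mu\Big)k_1^{\rm opt}.$$
In case (b), (14) directly gives $k_1^{[N]}\ge k_1^{\rm opt}-\varepsilon_N(\beta^2+1)$. In both cases, $\liminf k_1^{[N]}\ge k_1^{\rm opt}$. ∎

Case (b) is [1, Thm. 6.3]. Case (a) shows that its boundedness assumption can be dropped for the weights prescribed in [1].

**Remark 4.1.** Exponential stability of (1) enters the proof of [1, Thm. 6.3] through the operator norm convergence, whereas the statement refers to coefficients obtained from asymptotically stable ODEs. Under the Lyapunov condition, this makes no difference. If (7) is asymptotically stable for infinitely many $N\ge N_0$, integrating (13) shows that $W\ge0$ on these $X_N$, and thus on $M_2$. Then (4), applied to $W$, gives $\int_0^\infty|x|^2\,\mathrm dt\le W(\bar x_0)$ for every solution of (1). This excludes characteristic roots with nonnegative real part, so (1) is exponentially stable [15].

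## V. Conclusion

The Legendre tau state differs from a polynomial state of the RFDE only by a multiple of $p_N$, whose $L_2$ norm tends to zero. For this reason, the exact functional almost solves the Lyapunov equation of the ODE. For an exponentially stable system, the functional with identity weights controls the accumulated defect, and tightness of the lower bound follows. If $Q_1\succ0$ and $Q_0,Q_2\succeq0$, no assumption on minimizers remains. The rate in (14) is not claimed to be sharp, and it does not explain the much faster convergence of $k_1^{[N]}$ observed in [1].

## Appendix

### A. Agreement with the Matrix Formulation

Write $u=\sum_{k=0}^N\zeta^kp_k$. By (6), $v=\sum_{k<N}\zeta^kp_k$, $\tau=\zeta^N$, and $\hat x=\sum_{k\le N}\zeta^k$. In particular, $\pi_N\bar\phi$ has the coordinates prescribed in [1, (73)]. Recall that
$$p_k'=\frac2h\sum_{j<k,\ j+k\text{ odd}}(2j+1)p_j,\qquad p_k'(0)=\frac{k(k+1)}h,\qquad p_k(-h)=(-1)^k.$$
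The ODE (7) states that $\dot v=u'$ and $\dot\tau=A_0u(0)+A_1u(-h)-u'(0)$, that is,
$$\begin{aligned}\dot\zeta^j&=\frac2h(2j+1)\sum_{k>j,\ j+k\text{ odd}}\zeta^k,\qquad j<N,\\ \dot\zeta^N&=\sum_{k=0}^N\Big(A_0+(-1)^kA_1-\frac{k(k+1)}hI_n\Big)\zeta^k .\end{aligned}$$
This is the system matrix [1, (66)]. The last two terms of (8) equal
$$\sum_{k<N}\frac h{2k+1}(\zeta^k)^\top Q_2\zeta^k+h\,(\zeta^N)^\top Q_2\zeta^N,$$
so (8) is the right-hand side [1, (37)]. The coordinates $y=(z,\hat x)$ of [1] are the values of $u$ at Chebyshev nodes. This change of basis affects neither (9) nor (10).

### B. Unstable Equilibria

This part is not used in the proofs above. Pointwise convergence towards $V$ is stated in [1, Thm. 6.1] also for unstable systems, provided that the discrete Lyapunov equations have unique, uniformly bounded solutions. This variant follows from (12) by a weak compactness argument of the kind used in [8], [6].

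**Proposition A.1.** *Let the Lyapunov condition hold. If (9) has solutions $V_N$ for all large $N$, with $\sup_N\|V_N\|<\infty$, then $V_N(\pi_N\psi)\to V(\psi)$ for every $\psi\in M_2$.*

*Proof.* The symmetric bilinear forms $E_N$ of $(V_N-V)\circ\pi_N$ are uniformly bounded on the separable space $M_2$. Hence, every subsequence has a pointwise convergent subsequence, and it suffices to show that each limit $E$ vanishes.

If $u$ is a polynomial and $N>\deg u$, then $\bar u\in X_N$ and $e=0$. By (12), $E_N(\bar u,\mathscr Au)=0$, and thus $E(\bar u,\mathscr Au)=0$. By density, this extends to all $u$ in the Sobolev space $H^1$, that is, to the domain of the generator of the solution semigroup $T(t)$ of (1) on $M_2$. Density and polarization give
$$E(T(t)\psi,T(t)\chi)=E(\psi,\chi)\qquad\forall\psi,\chi\in M_2,\ t\ge0.$$

Choose $\omega>0$ with $\|T(t)\|=O(\mathrm e^{\omega t})$. Since $T$ is eventually compact, there is an invariant decomposition $M_2=F\oplus S$ with $\dim F<\infty$ and $\|T(t)|_S\|=O(\mathrm e^{-2\omega t})$ [16, Sec. V.3]. Letting $t\to\infty$ shows that $E(\psi,\chi)=0$ if either argument lies in $S$. On $F$, the generator is a matrix $A_F$ whose eigenvalues are characteristic roots, and the matrix of $E$ satisfies $E_FA_F+A_F^\top E_F=0$. The Lyapunov condition forces $E_F=0$. ∎

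In [1], boundedness is assumed for the weights $(Q_0+Q_1+hQ_2,0,0)$, which is equivalent. Indeed, the remaining weights $(-Q_1-hQ_2,Q_1,Q_2)$ have $\Psi=0$. By (12), equation (9) is then solved exactly by the last integral in (3), which is bounded independently of $N$.
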